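\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Cnn}{\mathbb{C}^{n\times n}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\condabs}{\textnormal{cond}_{\textnormal{abs}}}
\newcommand{\condtwo}{\textnormal{cond}_{\textnormal{abs}}^{[2]}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Log}{Log}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remarkx}[theorem]{Remark}
\newenvironment{remark}{\begin{remarkx}\normalfont}{\hfill$\diamond$\end{remarkx}}
\newproof{proof}{Proof}
\journal{}

\begin{document}

\begin{frontmatter}

\title{The condition number controls the resolvent: A cube law for level-2 condition numbers of matrix functions and a condition number theorem for the logarithm}
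\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the absolute level-2 condition number of $f(A)$ is at most the cube of the absolute condition number $\kappa$, times a factor depending only on $f$, the dimension $n$ and the eigenvalues of $A$. Here $f$ is the exponential, the principal logarithm or a principal power $z^p$ with rational noninteger $p$, and $A$ is any complex matrix at which $f$ is defined. The factor is polynomial in $n$ for the logarithm and the powers. The exponent three is optimal for the exponential, the logarithm and $0<p<1/2$, and no bound of this type holds for all Stieltjes functions. The proof constructs a contour for the Cauchy integral representation of the higher-order Fr\'echet derivatives on which a weighted resolvent has norm $\calO(n^2\kappa)$. It also gives a condition number theorem for the logarithm: If $\delta$ is the radius of the largest spectral-norm ball around $A$ to which the matrix logarithm continues analytically, then $1/(64n^2\delta)\le\kappa\le Cn^4\rho(A)/\delta^2$, where $\rho(A)$ is the spectral radius.
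\end{abstract}

\end{frontmatter}

\section{Introduction}

The exponential, the logarithm and the fractional powers are among the most frequently computed matrix functions~\cite{Higham}. The sensitivity of $f(A)$ to perturbations of $A\in\Cnn$ is described by the Fr\'echet derivatives $L_f^{(k)}(A,E_1,\dots,E_k)$, where $L_f=L_f^{(1)}$. We measure them by
\[
\|L_f^{(k)}(A)\|=\max_{\|E_1\|=\dots=\|E_k\|=1}\|L_f^{(k)}(A,E_1,\dots,E_k)\|.
\]
Throughout, $\|\cdot\|$ is a unitarily invariant norm with $\|xy^H\|=\|x\|_2\|y\|_2$, e.g., the Frobenius norm or the spectral norm $\|\cdot\|_2$. Such a norm satisfies $\|Y\|_2\le\|Y\|$ and $\|XYZ\|\le\|X\|_2\|Y\|\|Z\|_2$. The absolute condition number and the absolute \emph{level-2 condition number} are
\[
\kappa=\condabs(f,A)=\|L_f(A)\|,\qquad
\condtwo(f,A)=\limsup_{Z\to0}\frac{|\condabs(f,A+Z)-\condabs(f,A)|}{\|Z\|},
\]
and the triangle inequality gives
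\begin{equation}\label{eq:lvl2}
\condtwo(f,A)\le\|L_f^{(2)}(A)\|.
\end{equation}

Demmel~\cite{Demmel} showed that for several classical problems the condition number governs both the distance to the nearest ill-posed problem and its own condition number; see also~\cite{DHigham}. Higham and Relton~\cite{HR} took up the second of these relations for matrix functions. They determined it for the inverse and for the exponential of a normal matrix, gave a lower bound for certain functions of Hermitian matrices, and studied general matrices experimentally. Schweitzer~\cite{Schweitzer} used an integral representation of $L_f^{(k)}$ to show that their lower bound is exact for Stieltjes and related functions of Hermitian positive definite matrices with a simple smallest eigenvalue. He asked whether this representation leads to bounds for further functions and matrices. Structured perturbations are treated in~\cite{ARS}.

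For nonnormal $A$, derivatives can be bounded from above in terms of pseudospectra~\cite{DR} or the numerical range~\cite{CK}. To bound them in terms of $\kappa$, one needs an estimate in the opposite direction, and the obstacle is that the integral for $L_f$ can be small through cancellation. We obtain such an estimate in the following three cases:
\begin{itemize}
\item[(E)] $f(z)=e^z$ and $A\in\Cnn$ is arbitrary;
\item[(L)] $f$ is the principal logarithm and $\spec(A)\cap(-\infty,0]=\emptyset$;
\item[(P)] $f$ is the principal power $z^p$, where $p=a/b$ with coprime integers $a$ and $b\ge2$, and $\spec(A)\cap(-\infty,0]=\emptyset$.
\end{itemize}
In each of them we deduce the \emph{cube law}
\begin{equation}\label{eq:cube}
\condtwo(f,A)\le C(f,n)\,\max_{\lambda\in\spec(A)}\frac{|f''(\lambda)|}{|f'(\lambda)|^3}\;\condabs(f,A)^3,
\end{equation}
where $C(f,n)$ grows polynomially with $n$ in cases (L) and (P). The factor in front of $\kappa^3$ does not involve the departure from normality, the norm of $A$, eigenvalue gaps or the distance to the branch cut. For the square root, \eqref{eq:cube} follows at once by differentiating $f(A)^2=A$ twice. We are not aware of earlier bounds of this kind for the other functions.

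The paper proceeds as follows. Section~\ref{sec:resolvent} extracts information on the resolvent from the condition number, and Section~\ref{sec:contour} turns it into an integration contour. In Section~\ref{sec:cube} we bound the higher-order Fr\'echet derivatives and prove~\eqref{eq:cube}. Section~\ref{sec:distance} treats the distance to ill-posedness. Section~\ref{sec:sharp} discusses sharpness, and Section~\ref{sec:conclusions} lists some open questions. We write $\rho(\cdot)$ for the spectral radius and $C$ for absolute constants, with subscripts indicating any dependence on parameters.

\section{From the condition number to the resolvent}\label{sec:resolvent}
In this section we prove the result on which all our upper bounds rest. Let $R(z)=(zI-A)^{-1}$. If $f$ is analytic on and inside a contour $\Gamma$ winding once around $\spec(A)$, then by~\cite[Theorem~2]{Schweitzer},
\begin{equation}\label{eq:integral}
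L_f^{(k)}(A,E_1,\dots,E_k)=\frac1{2\pi i}\int_\Gamma f(z)\sum_{\sigma\in S_k}R(z)E_{\sigma(1)}R(z)\cdots E_{\sigma(k)}R(z)\dd z,
\end{equation}
where $S_k$ is the symmetric group. We will see that wherever the resolvent is large compared with $\kappa$, the matrix $f(A)$ acts on it almost like a scalar rational function. This rational function nearly satisfies the differential equation of $f$, which forces it to stay close to a branch of $f$.

\subsection{General analytic functions}
The first two lemmas hold for every $f$ that is analytic near $\spec(A)$. We denote divided differences by square brackets, and $f[A,z]$ is the function $x\mapsto f[x,z]$ evaluated at $A$.

\begin{lemma}\label{lem:basic}
We have $\|f'(A)\|_2\le n\kappa$, and $\|f[A,\lambda]\|_2\le\kappa$ for all $\lambda\in\spec(A)$. Moreover, for every $z\notin\spec(A)$ there is a number $c(z)\in\C$ such that
\begin{equation}\label{eq:c}
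\|(f(A)-c(z)I)R(z)\|_2\le2\kappa.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from $f'(A)=L_f(A,I)$ and $\|I\|\le n$. If $y^HA=\lambda y^H$, then~\eqref{eq:integral} gives $L_f(A,vy^H)=f[A,\lambda]vy^H$ for all $v$, which implies the second bound.

For any $Y$ we have $R(\zeta)(AY-YA)R(\zeta)=R(\zeta)Y-YR(\zeta)$, and hence $L_f(A,AY-YA)=f(A)Y-Yf(A)$. With $R=R(z)$ and $Y=RER$, this reads
\[
L_f(A,RE-ER)=f(A)RER-RERf(A).
\]
Choose unit vectors $x,y$ with $x^HRy=\|R\|_2$ and put $c(z)=x^HRf(A)y/\|R\|_2$. For a unit vector $v$, take $E=vx^H$ and apply both sides to $y$. The right-hand side becomes $\|R\|_2(f(A)-c(z)I)Rv$, and the left-hand side has norm at most $2\kappa\|R\|_2$.\hfill\qed
\end{proof}

As in work on the Kreiss matrix theorem~\cite{LT}, we now pass to scalar rational functions of degree at most $n$. For unit vectors $u,v$, let
\[
m(z)=u^HR(z)v,\qquad m_f(z)=u^Hf(A)R(z)v,\qquad m_{f'}(z)=u^Hf'(A)R(z)v.
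\]
If $m\equiv0$, then all three functions vanish, because $f(A)$ and $f'(A)$ are polynomials in $A$. Otherwise we put
\[
r=m_f/m,
\]
which is a quotient of two polynomials of degree at most $n-1$. The next lemma compares $r'$ with the corresponding quotient $m_{f'}/m$ for $f'$.

\begin{lemma}\label{lem:residues}
Let $m\not\equiv0$. At every pole $\lambda$ of $m$, the function $r$ is analytic and $r(\lambda)=f(\lambda)$. The rational function $F_0=mr'-m_{f'}$ vanishes at infinity and has at most $2n-1$ poles. These are simple, and the moduli of their residues sum to at most $3n\kappa$.
\end{lemma}
\begin{proof}
Near $\spec(A)$ we have $m_f=fm-h$ and $m_{f'}=f'm-h_1$, with the analytic functions $h(z)=u^Hf[A,z]v$ and $h_1(z)=u^Hf'[A,z]v$. Thus $r=f-h/m$, which proves the first claim. Next,
\[
F_0=m_f'-m_f\frac{m'}{m}-m_{f'}
\]
vanishes at infinity. Outside $\spec(A)$ it can only be singular at a zero $\zeta$ of $m$. If that zero has order $j$, the singularity is at most a simple pole with residue $-jm_f(\zeta)$, and $|m_f(\zeta)|=|m_f(\zeta)-c(\zeta)m(\zeta)|\le2\kappa$ by~\eqref{eq:c}. Near an eigenvalue $\lambda$, substitution gives
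\[
F_0=h\frac{m'}{m}-h'+h_1.
\]
This is analytic at $\lambda$ unless $m$ has a zero or pole there, of order $j$ say. In that case there is at most a simple pole, with residue $\pm jh(\lambda)$, and $|h(\lambda)|\le\kappa$ by Lemma~\ref{lem:basic}. The assertion follows because $m$ has at most $n$ poles and at most $n-1$ finite zeros, counted with multiplicity.\hfill\qed
\end{proof}

\subsection{A distortion estimate}
Lemma~\ref{lem:residues} will provide a differential equation for $r$ with a small inhomogeneity. Estimating its integral term by term would introduce the distances between the poles of $F_0$, over which we have no control. Instead, we apply Koebe's theorem to an inverse function on a disk free of critical values, a device familiar from Smale's analysis of Newton's method~\cite{Smale}. Koebe's theorem~\cite{Pommerenke} states that the image of an injective analytic map $\Phi$ of $\{|w|<\eta\}$ contains the open disk of radius $\eta|\Phi'(0)|/4$ about $\Phi(0)$. We write $\Log$ for the principal value of the scalar logarithm.

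\begin{lemma}\label{lem:koebe}
Let $\mu\not\equiv0$ be rational with $\mu(\infty)=0$, and let $F(z)=\sum_{j=1}^N\alpha_j/(z-\zeta_j)$ with distinct $\zeta_j$, nonzero $\alpha_j$ and $\sum_j|\alpha_j|\le S$. Let $\Psi$ be analytic and zero-free outside a finite set, with
\[
\Psi'/\Psi=g:=F/\mu.
\]
Assume that $zg(z)\not\to0$ as $z\to\infty$ and that $\Psi(z)\to1$ at every pole of $\mu$. Then on the set $\{|\mu|>8NS\}$, which includes the poles of $\mu$, the function $g$ is analytic and $|\Log\Psi|\le1$.
\end{lemma}
\begin{proof}
Let $X$ be the plane with the poles of $g$ removed. As $\Psi$ is locally the exponential of a primitive of $g$, it extends to a zero-free analytic function on $X$. The poles of $\mu$ belong to $X$ because those of $F$ are simple. We regard $G=\log\Psi$ as a map from $X$ to the cylinder $\C/2\pi i\mathbb{Z}$ and define
\[
B=\{0\}\cup\{G(\zeta):\zeta\in X,\ F(\zeta)=0\}.
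\]
This set has at most $N$ elements. Since $F=\mu g$, each zero of $g$ is a zero of $F$ or a pole of $\mu$, and each $\zeta_j\in X$ is a pole of $\mu$. Hence $G$ maps all these points into $B$.

We claim that for $z_0\in X$,
\begin{equation}\label{eq:claim}
\eta:=\min\{\dist(G(z_0),B),\pi\}\le\frac{4S}{|\mu(z_0)|}.
\end{equation}
We may assume $\eta>0$, so that $g(z_0)\ne0$. Let $\Phi$ be the local inverse given by $G(\Phi(w))=G(z_0)+w$ and $\Phi(0)=z_0$, and continue it along a radius of the disk $\{|w|<\eta\}$. The resulting path has length less than $\eta$ in the metric $|g(z)||\mathrm{d}z|$. In this metric the poles of $g$ and the point $\infty$ are infinitely far away, so the path stays in a compact subset of $X$. If the continuation stopped at some $w$ with $|w|<\eta$, the path would have an accumulation point $z_1\in X$ with $G(z_1)=G(z_0)+w\notin B$. But then $g(z_1)\neq0$, and the local inverse at $z_1$ would continue $\Phi$ further.

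Thus $\Phi$ is analytic on the whole disk. It is injective because $\eta\le\pi$, and it omits every $\zeta_j$. By Koebe's theorem, $|z_0-\zeta_j|\ge\eta/(4|g(z_0)|)$ for all $j$. Therefore
\[
|\mu(z_0)g(z_0)|=|F(z_0)|\le4S|g(z_0)|/\eta,
\]
which is~\eqref{eq:claim}.

Now let $V$ be a component of $\{|\mu|>8NS\}$. It is bounded, so it contains a pole of $\mu$ by the maximum principle. On the connected set $V\cap X$, \eqref{eq:claim} gives $\dist(G,B)\le1/(2N)$. The continuous function $\dist(G,0)=|\Log\Psi|$ therefore takes its values in a union of at most $N$ intervals of length $1/N$. Its range is an interval containing zero, so $|\Log\Psi|\le1$ on $V\cap X$. Finally, at a point of $V\setminus X$, the function $g=F/\mu$ would have a simple pole. Its residue would be a nonzero integer, as $\Psi$ is single-valued. Then $\Psi$ would have a zero or a pole, contrary to the bound just proved.\hfill\qed
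\end{proof}

\subsection{The exponential, the logarithm and fractional powers}
From now on, until the end of Section~\ref{sec:distance}, we are in one of the cases (E), (L), (P). We set $b=1$ in the first two and define
\[
W=e^A\ \text{ in (E)},\qquad W=I\ \text{ in (L)},\qquad W=A^p/b\ \text{ in (P)},
\]
as well as
\[
K=64n^2\kappa,\qquad U(s)=\spec(A)\cup\{z:\|WR(z)\|_2>s\}\quad(s>0).
\]
Note that $\kappa>0$, since $f'(A)\ne0$. As $W$ is nonsingular, the weighted pseudospectrum $U(s)$ is open and bounded. By the maximum principle, each of its components contains an eigenvalue. An \emph{admissible branch} on an open set containing $\spec(A)$ is an analytic function $\hat f$ that agrees with $f$ near $\spec(A)$ and satisfies $\hat f=e^z$ in (E), $e^{\hat f}=z$ in (L), and $\hat f^{\,b}=z^a$ in (P).

\begin{theorem}\label{thm:branch}
There is an admissible branch $\hat f$ on $U(K)$. In cases (E) and (P) it satisfies
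\begin{equation}\label{eq:weight}
|\hat f(z)|\,\|R(z)\|_2\le3b\,\|WR(z)\|_2\qquad\text{for }z\in U(K)\setminus\spec(A).
\end{equation}
\end{theorem}
\begin{proof}
For unit vectors $u,v$, let $\mu(z)=u^HWR(z)v$ and $U_{u,v}=\{|\mu|>K\}$, poles included. The union of these open sets is $U(K)$. Fix $u,v$ with $\mu\not\equiv0$, so that $m\not\equiv0$, and define $\Psi$ by the following table.
\[
\begin{array}{c|ccc}
 & \mu & \Psi & g=\Psi'/\Psi\\ \hline
\text{(E)} & m_f & re^{-z} & r'/r-1\\
\text{(L)} & m & e^{r}/z & r'-1/z\\
\text{(P)} & m_f/b & r^bz^{-a} & br'/r-a/z
\end{array}
\]
Every pole of $\mu$ is a pole of $m$, so $\Psi=1$ there by Lemma~\ref{lem:residues}. In (E) we have $g(\infty)=-1$. In (L) and (P) the residues of $g$ at $0$ and at $\infty$ are nonzero, where for (P) we use that $b$ does not divide $a$. Thus $zg(z)\not\to0$ in all cases.

In (E) we have $\mu g=F_0$. In (L) and (P), the identity $A^{-1}R(z)=(R(z)+A^{-1})/z$ gives
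\[
\mu g=F_0+\frac{u^Hf'(A)v}{z}.
\]
By Lemmas~\ref{lem:basic} and~\ref{lem:residues}, we can apply Lemma~\ref{lem:koebe} with $N\le2n$ and $S=4n\kappa$. Since $8NS\le K$, the function $g$ has no poles in $U_{u,v}$, and
\begin{equation}\label{eq:G}
G:=\Log\Psi\ \text{ is analytic with }\ |G|\le1\ \text{ on }U_{u,v}.
\end{equation}
The table shows that $r$ is then analytic on $U_{u,v}$, and zero-free there in (E) and (P). Put
\[
\hat f_{u,v}=r-G\ \text{ in (L)},\qquad \hat f_{u,v}=re^{-G/b}\ \text{ in (E) and (P)}.
\]
This function satisfies the equation required of an admissible branch.

It remains to glue these functions together. Let $z\in U_{u,v}\setminus\spec(A)$. By~\eqref{eq:c} we have $|m_f(z)-c(z)m(z)|\le2\kappa$, where $c(z)$ does not depend on $u,v$. In (L) this gives $|r(z)-c(z)|\le1/32$, and so $|\hat f_{u,v}(z)-c(z)|<\pi$. At most one logarithm of $z$ has this property. In (E) and (P) it gives $|1-c(z)/r(z)|\le1/(32b)$, and so
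\begin{equation}\label{eq:cw}
c(z)=\hat f_{u,v}(z)e^{w}\qquad\text{with}\qquad|w|\le\frac{32}{31b}<\frac{\pi}{b}.
\end{equation}
In (P), at most one $b$th root of $z^a$ has this property, and in (E) we have $\hat f_{u,v}=e^z$ anyway. Hence the $\hat f_{u,v}$ agree on overlaps and define an analytic function $\hat f$ on $U(K)$.

Each eigenvalue $\lambda$ is a pole of $\mu$ for some $u,v$, and then $\hat f(\lambda)=r(\lambda)=f(\lambda)$. Two branches that agree at $\lambda$ agree near $\lambda$, so $\hat f$ is admissible. Finally, in (E) and (P), \eqref{eq:c} gives
\[
|c(z)|\,\|R(z)\|_2\le b\|WR(z)\|_2+2\kappa\le\tfrac{33}{32}\,b\,\|WR(z)\|_2.
\]
Together with~\eqref{eq:cw} and $\frac{33}{32}e^{32/31}<3$, this proves~\eqref{eq:weight}.\hfill\qed
\end{proof}

\section{An integration contour adapted to the condition number}\label{sec:contour}
Theorem~\ref{thm:branch} allows us to take the boundary of $U(s)$, for any $s>K$, as the contour in~\eqref{eq:integral}, even if it crosses the negative real axis. In this section we estimate the length of this contour and locate it in the plane.

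\begin{lemma}\label{lem:contour}
The boundary $\partial U(s)$ meets every line in at most $2n$ points, and its length within any disk of radius $t$ is at most $2\pi nt$. If $\hat f$ is an admissible branch on $U(s')$ for some $s'<s$, then for all $k\ge1$ and $\beta\in\C$,
\begin{equation}\label{eq:contourbound}
\|L_f^{(k)}(A)\|\le\frac{k!}{2\pi}\int_{\partial U(s)}|\hat f(z)-\beta|\,\|R(z)\|_2^{k+1}\,|\mathrm{d}z|.
\end{equation}
\end{lemma}
\begin{proof}
On $\partial U(s)$ we have $\|WR(z)\|_2=s$, and hence
\[
\det\big(s^2(zI-A)^H(zI-A)-W^HW\big)=0.
\]
The left-hand side is a polynomial in $\Re z$ and $\Im z$ with leading part $s^{2n}|z|^{2n}$, so it has at most $2n$ zeros on each line. By Crofton's formula~\cite{Santalo}, the length of a curve is half the integral, over all lines, of the number of intersection points. The lines meeting a disk of radius $t$ have measure $2\pi t$, which gives the length bound.

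The bounded set $U(s)$ is semialgebraic, so its boundary consists of finitely many points and analytic arcs. Take the arcs that have $U(s)$ on exactly one side, oriented so that this is the left side. They form a cycle that winds once around the points of $U(s)$ and not around any point outside its closure. This closure lies in $U(s')$. As $f$ and $\hat f-\beta$ have the same Fr\'echet derivatives at $A$, taking norms in~\eqref{eq:integral} proves~\eqref{eq:contourbound}.\hfill\qed
\end{proof}

In cases (L) and (P), a set that carries an admissible branch cannot contain a circle centered at the origin. This alone confines the contour to an annulus determined by the eigenvalues. The proof uses the classical technique of rotating the zeros of a polynomial onto a ray.

\begin{lemma}\label{lem:annulus}
In cases (L) and (P), suppose that $U(s)$ contains no circle centered at the origin. Then the closure of $U(4s)$ is contained in $\{\rho_-<|z|<\rho_+\}$, where
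\[
\rho_-=\frac{1}{4n^2\rho(A^{-1})},\qquad\rho_+=4n^2\rho(A).
\]
\end{lemma}
\begin{proof}
Consider $\nu(z)=q(z)/\prod_{j=1}^n(1-\beta_jz)$, where $|\beta_j|\le1$ and $q$ is a polynomial of degree at most $n$. Suppose that every circle about the origin contains a point at which $|\nu|\le s$. We claim that $|\nu(z)|\le3s$ for $|z|\le1/(4n^2)$.

Write $q(z)=\gamma\prod_j(z-z_j)$ and put $q^*(t)=|\gamma|\prod_j(t-|z_j|)$. For $|z|=t$ we have $|q^*(t)|\le|q(z)|\le|q^*(-t)|$. The first inequality shows that $|q^*(t)|\le s(1+t)^n$ for all $t>0$. Hence the polynomial $Q(x)=(1-x)^nq^*(x/(1-x))$, of degree at most $n$, is bounded by $s$ on $[0,1]$. By the extremal property of the Chebyshev polynomial $T_n$, we get $|Q(x)|\le sT_n(1-2x)$ for $x\le0$. For $|z|=t\le1/(4n^2)$, it follows that
\[
|\nu(z)|\le\frac{|q^*(-t)|}{(1-t)^n}=\Big|Q\Big(\frac{-t}{1-t}\Big)\Big|\le sT_n\Big(\frac{1+t}{1-t}\Big)\le s\Big(\frac{1+\sqrt t}{1-\sqrt t}\Big)^n\le s\Big(\frac{2n+1}{2n-1}\Big)^n\le3s.
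\]

With $\mu=u^HWRv$ for unit vectors $u,v$, the claim applies to $\nu(z)=\mu(z/\rho(A^{-1}))$ and to $\nu(z)=\mu(\rho(A)/z)$. Thus $\|WR(z)\|_2\le3s$ whenever $|z|\le\rho_-$ or $|z|\ge\rho_+$.\hfill\qed
\end{proof}

For the exponential, the contour is confined because a rational function of low degree cannot approximate $e^z$ with small relative error along an arc of large diameter.

\begin{lemma}\label{lem:disks}
In case (E), every point of $U(K)$ is within distance $8n$ of $\spec(A)$.
\end{lemma}
\begin{proof}
We use the notation from the proof of Theorem~\ref{thm:branch}. Let $z\in U_{u,v}\setminus\spec(A)$, and join $z$ to a pole of $\mu$ by a simple polygonal arc $\gamma\subset U_{u,v}$. Let $\psi(w)=dw+\calO(1)$, with $d>0$, map $\{|w|>1\}$ conformally onto $\C\setminus\gamma$. The diameter of $\gamma$ is at most $4d$; see~\cite{Pommerenke}. For $t>1$ close to one, $\psi$ maps the circle $|w|=t$ into $U_{u,v}$. Integration by parts and~\eqref{eq:G} show that
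\[
J:=\frac1{2\pi i}\int_{|w|=t}(G\circ\psi)'(w)\frac{\mathrm{d}w}{w}=\frac1{2\pi i}\int_{|w|=t}G(\psi(w))\frac{\mathrm{d}w}{w^2}
\]
satisfies $|J|\le1$. On the other hand, $(G\circ\psi)'=(r\circ\psi)'/(r\circ\psi)-\psi'$. The residue theorem in the exterior of the circle gives $J=-d+\sum_j\pm1/w_j$, where the $w_j$ are the finite zeros and poles of $r\circ\psi$ in $|w|>t$, repeated according to multiplicity. There are at most $2n-2$ of them, so $d\le2n$.\hfill\qed
\end{proof}

\section{The level-2 condition number of functions of general matrices}\label{sec:cube}
We now combine the preceding results. For the logarithm we first record a slightly more general bound, which is needed again in Section~\ref{sec:distance}.

\begin{proposition}\label{prop:log}
In case (L), if there is an admissible branch on $U(s)$, then
\[
\|L_{\log}^{(k)}(A)\|\le C\,k!\,n^4\rho(A)\,(4s)^{k+1}\qquad\text{for all }k\ge1.
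\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:contour}, the negative real axis meets $U(4s)$ in at most $2n$ intervals. On each of them $\Im\hat f$ is constant, so $\Im\hat f$ takes at most $2n$ values in $\pi+2\pi\mathbb{Z}$ on $U(4s)$. Each component of $U(4s)$ contains an eigenvalue, at which $|\Im\hat f|<\pi$. The intermediate value theorem now gives $|\Im\hat f|\le(4n+1)\pi$ on the closure of $U(4s)$.

By Lemma~\ref{lem:annulus}, $\partial U(4s)$ is covered by the annuli $2^{-j-1}\rho_+\le|z|\le2^{-j}\rho_+$, $j\ge0$. Using the length bound in each of them, we find
\[
\int_{\partial U(4s)}|\hat f-\log\rho_+|\,|\mathrm{d}z|\le\sum_{j\ge0}2\pi n\,2^{-j}\rho_+\big((4n+1)\pi+j+1\big)\le Cn^4\rho(A).
\]
As $\|R(z)\|_2=4s$ on the contour, the assertion follows from~\eqref{eq:contourbound}.\hfill\qed
\end{proof}

\begin{theorem}\label{thm:derivatives}
Let $k\ge1$, $\kappa=\condabs(f,A)$ and $\theta(A)=\min\{\|e^{-A}\|_2,\ e^{8n}\rho(e^{-A})\}$. Then
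\[
\|L_f^{(k)}(A)\|\le
\begin{cases}
8\,k!\,n^3\,\theta(A)^k\,(384n^2\kappa)^{k+1}&\text{in case (E)},\\[2pt]
C\,k!\,n^4\rho(A)\,(256n^2\kappa)^{k+1}&\text{in case (L)},\\[2pt]
C_{k,p}\,n^{1+2|1-kp|}\rho(A^{1-kp})\,(n^2\kappa)^{k+1}&\text{in case (P), if }kp\ne1.
\end{cases}
\]
\end{theorem}
\begin{proof}
Case (L) follows from Theorem~\ref{thm:branch} and Proposition~\ref{prop:log} with $s=K$.

In case (E) we integrate over $\partial U(2K)$. By Lemma~\ref{lem:disks}, this set is covered by $n$ disks of radius $8n$ about the eigenvalues, so its length is at most $16\pi n^3$. On it, \eqref{eq:weight} gives $|e^z|\|R(z)\|_2\le6K$. Since $|e^{-z}|\le e^{8n}\rho(e^{-A})$, and also $\|R(z)\|_2\le\|e^{-A}\|_2\cdot2K$, we have $\|R(z)\|_2\le6K\theta(A)$. Now apply~\eqref{eq:contourbound} with $\beta=0$.

In case (P) we integrate over $\partial U(4K)$, which lies in $\{\rho_-<|z|<\rho_+\}$ by Theorem~\ref{thm:branch} and Lemma~\ref{lem:annulus}. On it, $|z|^p\|R(z)\|_2\le12bK$ by~\eqref{eq:weight}. Thus
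\[
\|L_f^{(k)}(A)\|\le\frac{k!}{2\pi}(12bK)^{k+1}\int_{\partial U(4K)}|z|^{-kp}\,|\mathrm{d}z|.
\]
The annulus $2^j\le|z|\le2^{j+1}$ contributes at most $C_{k,p}\,n\,2^{j(1-kp)}$ to the integral. As $kp\ne1$, the resulting geometric sum is bounded by a constant depending on $k$ and $p$ times
\[
n\max\{\rho_-^{1-kp},\rho_+^{1-kp}\}=n\,(4n^2)^{|1-kp|}\rho(A^{1-kp}).
\]
This completes the proof.\hfill\qed
\end{proof}

\begin{corollary}[Cube law]\label{cor:cube}
In cases (E), (L) and (P), respectively,
\begin{align*}
\condtwo(\exp,A)&\le C\,n^9\,\theta(A)^2\,\condabs(\exp,A)^3,\\
\condtwo(\log,A)&\le C\,n^{10}\rho(A)\,\condabs(\log,A)^3,\\
\condtwo(z^p,A)&\le C_p\,n^{7+2|1-2p|}\rho(A^{1-2p})\,\condabs(z^p,A)^3.
\end{align*}
In particular, \eqref{eq:cube} holds, with $C(\exp,n)=Cn^9e^{16n}$.
\end{corollary}
\begin{proof}
Except for $p=1/2$, the three bounds follow from~\eqref{eq:lvl2} and Theorem~\ref{thm:derivatives} with $k=2$. For $p=1/2$, the operator $L=L_f(A,\cdot)$ is the inverse of $Y\mapsto A^{1/2}Y+YA^{1/2}$. Differentiating this relation gives
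\[
L_f^{(2)}(A,E,Z)=-L\big(L(E)L(Z)+L(Z)L(E)\big),
\]
so that $\|L_f^{(2)}(A)\|\le2\kappa^3$. To obtain~\eqref{eq:cube}, note that $|f''(\lambda)|/|f'(\lambda)|^3$ equals $|e^{-\lambda}|^2$, $|\lambda|$ and $p^{-2}|p-1||\lambda|^{1-2p}$ in the three cases.\hfill\qed
\end{proof}

\section{The distance to the nearest ill-posed problem}\label{sec:distance}
This section is concerned with the other relation studied by Demmel. For complex matrices, an eigenvalue close to the negative real axis need not make the logarithm sensitive, as the scalar $A=-1+i\varepsilon$ shows. The relevant distance is that to the singularities which cannot be removed by moving the branch cut. In cases (L) and (P) we therefore define
\[
\delta(f,A)=\sup\big\{\varepsilon:\ E\mapsto f(A+E)\text{ continues analytically from }E=0\text{ to }\{\|E\|_2<\varepsilon\}\big\}.
\]
Let $\Lambda_\varepsilon=\spec(A)\cup\{z:\|R(z)\|_2>1/\varepsilon\}$ be the $\varepsilon$-pseudospectrum, which is the union of the sets $\spec(A+E)$ over $\|E\|_2<\varepsilon$; see~\cite{TE}. The following lemma is analogous to the description by Alam and Bora~\cite{AB} of the distance to a matrix with a multiple eigenvalue through coalescing pseudospectral components.

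\begin{lemma}\label{lem:delta}
If there is an admissible branch on $\Lambda_\varepsilon$, then $\delta(f,A)\ge\varepsilon$. In case (L), the converse also holds.
\end{lemma}
\begin{proof}
An admissible branch $\hat f$ provides the continuation $E\mapsto\hat f(A+E)$.

Conversely, let $X(E)$ be an analytic continuation of $\log(A+E)$ to $\{\|E\|_2<\varepsilon\}$. By the identity theorem, $X(E)$ commutes with $A+E$ and $e^{X(E)}=A+E$. Every eigenvector $v$ of $A+E$ is an eigenvector of $X(E)$. For a simple eigenvalue this follows from commutativity. In general, adding $t(I-vv^H/v^Hv)$ to $E$ makes the eigenvalue simple for small $t\ne0$ while keeping $v$ as an eigenvector, and we let $t\to0$.

For $z\in\Lambda_\varepsilon$, the set $V_z=\{v:\|(zI-A)v\|_2<\varepsilon\|v\|_2\}$ is nonempty. It is the set on which a Hermitian form is positive, so it can be deformed within itself onto a nonzero complex subspace with the origin removed. Hence it is connected. For $v\in V_z$, the matrix $E=(zI-A)vv^H/v^Hv$ satisfies $\|E\|_2<\varepsilon$ and $(A+E)v=zv$. Thus
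\[
\ell(z,v)=v^HX(E)v/v^Hv
\]
is a logarithm of $z$ that depends continuously on $(z,v)$. By connectedness it does not depend on $v$, so it defines a continuous, hence analytic, logarithm on $\Lambda_\varepsilon$. At an eigenvalue $\lambda$ of $A$ we may take $v$ to be an eigenvector. Then $E=0$ and $\ell=\log\lambda$, so the branch is admissible.\hfill\qed
\end{proof}

\begin{theorem}[Condition number theorem]\label{thm:distance}
In case (L), with $\delta=\delta(\log,A)$,
\begin{equation}\label{eq:cnt}
\frac{1}{64n^2\,\delta}\le\condabs(\log,A)\le\frac{Cn^4\rho(A)}{\delta^2}.
\end{equation}
In case (P),
\[
\condabs(z^p,A)\ge\frac1{64\,b\,n^2\|A^{-p}\|_2\,\delta(z^p,A)}.
\]
\end{theorem}
\begin{proof}
In case (L) we have $\Lambda_{1/K}=U(K)$. In case (P), the inequality $\|R(z)\|_2\le b\|A^{-p}\|_2\|WR(z)\|_2$ shows that $\Lambda_\varepsilon\subseteq U(K)$ for $1/\varepsilon=bK\|A^{-p}\|_2$. Both lower bounds thus follow from Theorem~\ref{thm:branch} and Lemma~\ref{lem:delta}. For the upper bound, note that $\delta$ is finite, since $A+E=e^{X(E)}$ is nonsingular wherever a continuation $X$ exists. Lemma~\ref{lem:delta} provides an admissible branch on $U(1/\delta)$, and we apply Proposition~\ref{prop:log} with $k=1$.\hfill\qed
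\end{proof}

\begin{remark}
Both powers of $\delta$ in~\eqref{eq:cnt} occur with $n=2$ and $\rho(A)=1$. Let $t\to\infty$. For $A=\diag(1,1/t)$, we have $\delta=1/t$, and $\kappa=t$ in the Frobenius norm. For $A=\left[\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right]$, the resolvent norm is at most $1+t$ on $(-\infty,0]$, so $\delta\ge1/(1+t)$, while the $(1,2)$ entry of $L_{\log}(A,e_2e_1^T)$ equals $t^2/3$.
\end{remark}

\section{Sharpness of the cube law}\label{sec:sharp}
Normal matrices suggest exponents smaller than three. For them, the two absolute condition numbers of the exponential coincide in the spectral norm~\cite{HR}, and for the scalar logarithm the level-2 condition number is $\kappa^2$. In this section we show that the cube does occur, even when the eigenvalues converge to fixed distinct points in the domain of $f$. We denote the vector of all ones by $\one$.

\begin{lemma}\label{lem:sharp}
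Let $f$ be analytic near distinct points $\lambda_1,\dots,\lambda_n$, $n\ge2$, and let $H=(f[\lambda_i,\lambda_j])_{i,j}$. Suppose that $\phi\in\C^n$ satisfies
\[
\one^T\phi=0,\qquad H\phi=\one,\qquad\tau:=\sum_{i,j,l}\phi_i\phi_j\phi_l\,f[\lambda_i,\lambda_j,\lambda_l]\ne0.
\]
Then for all large $t$ there is a matrix $B_t\in\Cnn$ such that $\condabs(f,B_t)=\calO(t)$ and $\condtwo(f,B_t)\ge|\tau|t^3/2$, and the eigenvalues of $B_t$ tend to $\lambda_1,\dots,\lambda_n$ as $t\to\infty$.
\end{lemma}
\begin{proof}
Since $\phi\ne0$ and $\phi^T\one=0$, there is a nonsingular $V$ with $Ve_n=\one$ and $\phi^TV=e_1^T$. Put $A_1=V^{-1}\diag(\lambda_1,\dots,\lambda_n)V$ and, for $t\ge1$ and $x\in\C^n$,
\[
D=\diag(t^{1/2},1,\dots,1,t^{-1/2}),\qquad A_t=DA_1D^{-1},\qquad P_t(x)=DV^{-1}\diag(x)VD^{-1}.
\]
For fixed $x$, the $(1,n)$ entry of $P_t(x)$ is $t\phi^Tx$ and all other entries are $\calO(t^{1/2})$. By~\eqref{eq:integral},
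\[
L_f(A_t,E)=\sum_{i,j}H_{ij}P_t(e_i)EP_t(e_j).
\]
Choose $y$ with $\phi^Ty=1$. The symmetric matrix $H-\one y^T-y\one^T$ annihilates $\phi$, so it equals $\sum_lx_l\tilde x_l^T$ for some vectors with $\phi^Tx_l=\phi^T\tilde x_l=0$. As $P_t(\one)=I$, we obtain
\[
L_f(A_t,E)=EP_t(y)+P_t(y)E+\sum_lP_t(x_l)EP_t(\tilde x_l).
\]
Hence $\condabs(f,A_t)\le Mt$ for some $M>0$ independent of $t$.

Now let $Z=e_ne_1^T$ and $A_t(s)=D(A_1+sZ)D^{-1}=A_t+(s/t)Z$. Then
\[
L_f(A_t(s),E)=D\,L_f(A_1+sZ,D^{-1}ED)\,D^{-1}.
\]
Each of the two similarity transformations increases norms by a factor of at most $t$. So for small $s\ge0$,
\[
\condabs(f,A_t(s))\le Mt+\calO(t^2s).
\]
Taking $E=Z$ and looking at the $(1,n)$ entry, we also have $\condabs(f,A_t(s))\ge t^2|h(s)|$, where $h(s)=e_1^TL_f(A_1+sZ,Z)e_n$. Since $e_1^T(zI-A_1)^{-1}e_n=\sum_j\phi_j/(z-\lambda_j)$, formula~\eqref{eq:integral} gives $h(0)=\phi^TH\phi=0$ and $h'(0)=2\tau$.

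Put $s_1=2M/(|\tau|t)$. For large $t$, the condition number at $A_t(s_1)$ is at least $4Mt-\calO(1)\ge2Mt$. Along the segment from $A_t(0)$ to $A_t(s_1)$, which has length $s_1/t$, the condition number thus remains $\calO(t)$ and increases by at least $Mt$. It is Lipschitz continuous on the segment, so at some point $B_t$ its derivative with respect to arc length is at least $Mt^2/s_1=|\tau|t^3/2$. Finally, $B_t$ is similar to $A_1+sZ$ with $s\le s_1\to0$.\hfill\qed
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $f=\exp$ and $n=2$, or let $n=3$ and let $f$ be the principal logarithm or a principal power $z^p$ with rational $0<p<1/2$. Then there are $c>0$ and matrices $B_t\in\Cnn$, whose eigenvalues converge to points in the domain of $f$, such that
\[
\condabs(f,B_t)\to\infty\qquad\text{and}\qquad\condtwo(f,B_t)\ge c\,\condabs(f,B_t)^3.
\]
\end{theorem}
\begin{proof}
It suffices to verify the hypotheses of Lemma~\ref{lem:sharp}, since $\condabs(f,B_t)\to\infty$ then follows from Corollary~\ref{cor:cube}.

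\emph{The exponential.} Take $\lambda_{1,2}=\pm i\omega$, where $\omega>0$ solves $\tan\omega=\omega$. Then $H_{12}=\sin(\omega)/\omega=\cos\omega$, so $\phi=(1,-1)^T/(i\sin\omega)$ satisfies $H\phi=\one$. The number $\tau$ is a nonzero multiple of
\[
\frac1{2\pi i}\int_{|z|=2\omega}\frac{e^z\dd z}{(z^2+\omega^2)^3}=\frac{(3-\omega^2)\sin\omega-3\omega\cos\omega}{8\omega^5}=-\frac{\sin\omega}{8\omega^3}\ne0.
\]

\emph{The logarithm.} Let $\alpha=1+i$ and $s_0=2i\alpha/\pi$, so that $\arg s_0=3\pi/4$. Take $\lambda_{1,2}=-1\pm\varepsilon\alpha$ and $\lambda_3=\varepsilon s$, with $s$ near $s_0$. As $\varepsilon\downarrow0$, we have, uniformly in $s$,
\begin{equation}\label{eq:limit}
\varepsilon H\to\begin{bmatrix}0&\pi i/\alpha&0\\ \pi i/\alpha&0&0\\0&0&1/s\end{bmatrix},\qquad
\one^T(\varepsilon H)^{-1}\one\to s-s_0.
\end{equation}
By Hurwitz's theorem there is $s=s(\varepsilon)\to s_0$ for which $\phi=H^{-1}\one$ satisfies $\one^T\phi=0$. Moreover, $\phi/\varepsilon\to(\alpha/(\pi i),\alpha/(\pi i),s_0)^T$. For the second divided differences we find
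\[
\varepsilon^2f[\lambda_1,\lambda_1,\lambda_2]\to-\frac{\pi i}{2\alpha^2},\qquad
\varepsilon^2f[\lambda_1,\lambda_2,\lambda_2]\to\frac{\pi i}{2\alpha^2},\qquad
\varepsilon^2f[\lambda_3,\lambda_3,\lambda_3]\to-\frac1{2s_0^2},
\]
and, up to the order of the arguments, all others are $\calO(1/\varepsilon)$. The first two contributions to $\tau/\varepsilon$ cancel in the limit, so $\tau/\varepsilon\to-s_0/2\neq0$. We fix a sufficiently small $\varepsilon$.

\emph{The powers.} Choose $\alpha$ with $0<\arg\alpha<(1/2-p)\pi$ and let $s_0=2i\alpha/\sin(\pi p)$, so that $0<\arg s_0<(1-p)\pi$. Take $\lambda_{1,2}=-1\pm\varepsilon\alpha$ and $\lambda_3=(p\varepsilon s)^{1/(1-p)}$. For $s$ near $s_0$, we have $0<\arg\lambda_3<\pi$ and $f'(\lambda_3)=1/(\varepsilon s)$. Thus~\eqref{eq:limit} holds with $\pi$ replaced by $\sin(\pi p)$, and we obtain $\phi$ as before, with $\phi=\calO(\varepsilon)$ and $\phi_3/\varepsilon\to s_0$. Now $f[\lambda_3,\lambda_3,\lambda_3]$ has exact order $\varepsilon^{-1-1/(1-p)}$. It dominates all other second divided differences, which are $\calO(\varepsilon^{-2})$. Hence $\tau\ne0$ for small $\varepsilon$.\hfill\qed
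\end{proof}

\begin{remark}\label{rem:stieltjes}
The differential equation of $f$ cannot be replaced by the assumption that $f$ is a Stieltjes function. Let $j(z)=z-1/z$ and $g(w)=w/(w^2-1)$. The function $g\circ j$ vanishes at infinity and has four simple poles in $(-2,2)$, all with positive residues. Hence $f(z)=g(j(z+2))$ is a Stieltjes function. Take
\[
B=\begin{bmatrix}e^{\pi i/6}&t\\0&e^{5\pi i/6}\end{bmatrix},\qquad A=B-2I.
\]
Then $j(B)=iI$ and $g'(i)=0$, so $\condabs(f,A)=0$ for all $t$ by the chain rule. Consequently, equality holds in~\eqref{eq:lvl2}. But $L_f^{(2)}(A,I,I)=g''(i)j'(B)^2$ is unbounded as $t\to\infty$, because $g''(i)\ne0$ and $(j')^2$ takes the distinct values $3e^{\mp\pi i/3}$ at the eigenvalues of $B$. For this $f$, no function of the spectrum and the condition number bounds the level-2 condition number.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
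We have shown that for the exponential, the principal logarithm and principal powers with rational noninteger exponent, the condition number determines an integration contour on which the resolvent is under control, however nonnormal the matrix is. As a result, the level-2 condition number is bounded by the cube of the condition number, up to a factor depending on the function, the dimension and the spectrum. The exponent is optimal for the exponential, the logarithm and $0<p<1/2$. For the logarithm we have also bounded the condition number from both sides in terms of the distance to the nearest singularity.

Several questions remain open. We have not tried to optimize the powers of $n$, and we do not know whether the lower bound in~\eqref{eq:cnt} holds with a constant independent of $n$. For the exponential, our bound is polynomial in $n$ when stated with $\|e^{-A}\|_2$ but exponential in $n$ when stated with $\rho(e^{-A})$, and it is unclear whether this loss is necessary. Finally, Lemmas~\ref{lem:basic} and~\ref{lem:residues} hold for every analytic $f$. In view of Remark~\ref{rem:stieltjes}, it would be interesting to use them to characterize all functions that obey a cube law.

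\end{document}
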